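\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\allowdisplaybreaks

\newcommand{\Ksf}{\mathsf{K}}
\newcommand{\Nsf}{\mathsf{N}}
\newcommand{\Msf}{\mathsf{M}}
\newcommand{\Rsf}{\mathsf{R}}
\newcommand{\Bsf}{\mathsf{B}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\Ic}{\mathcal{I}}
\newcommand{\Jc}{\mathcal{J}}
\newcommand{\Oc}{\mathcal{O}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\gv}{\mathbf{g}}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{rem}{Remark}

\title{The File Size of Optimal Coded Caching with Offline Users\\ under File-Wise or Linear Placement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In hotplug coded caching, $\Ksf$ users fill their caches and an unknown set of $\Ksf'$ of them later requests files. With large files, the Maddah-Ali--Niesen (MAN) corner points of a $\Ksf'$-user system are known to be achievable for every $\Ksf$. We show that the offline users are paid for in file size. Consider a zero-error scheme with $\Ksf'\geq3$ that exactly attains the corner point with parameter $t$, $1\le t<\Ksf'$. Suppose that each file is cached separately by an arbitrary, possibly nonlinear, code, and that there are at least $\Ksf'$ files. Then, whatever the delivery, a file has $\binom{\Ksf'}{t}\log_2 a$ bits, where $a\geq2$ is an integer for which $\Ksf-\Ksf'$ mutually orthogonal Latin squares of order $a$ exist. Thus $a\geq \Ksf-\Ksf'+1$, while every prime power $a\geq\Ksf-1$ suffices. The same holds for linear placements that code across files, if there are more than $\Ksf'(\Ksf'+1)/2$ files and $t=1$ or $t\geq\Ksf'/2-1$. For $\Ksf=\Ksf'$, this extends the necessity of the MAN file size from placement delivery arrays to these two classes of coded placements with arbitrary delivery. Whether the optimal tradeoff depends on $\Ksf$ in the limit of large files remains open.
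\end{abstract}

\section{Introduction}

Coded caching uses storage at the users to turn unicast requests into multicast transmissions. In the scheme of Maddah-Ali and Niesen (MAN)~\cite{man}, each file is divided into $\binom{\Ksf}{t}$ subfiles, each subfile is stored by $t$ of the $\Ksf$ users, and each transmission serves $t+1$ users. With at least as many files as users, this is optimal under uncoded placement~\cite{wan,yma}. With enough files, it is optimal among all schemes for $t=1$ and on roughly the upper half of the memory range~\cite{yu2}.

The drawback of the scheme is its number of subfiles. Far fewer suffice if some load is given up~\cite{pda,std}. At the MAN load itself, Yan \emph{et al.}~\cite{pda} showed that $\binom{\Ksf}{t}$ subfiles are necessary for regular placement delivery arrays (PDAs), in which users cache uncoded subfiles and the server sends sums of subfiles. Their counting argument does not apply when the caches are coded.

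Coded caches cannot be avoided once users may be offline. Ma and Tuninetti~\cite{mt} introduced the hotplug model, where only $\Ksf'$ of the $\Ksf$ users are active during delivery. They noticed that their optimality results depend mostly on $\Ksf'$ alone, and raised the question of whether this is true in general. Further schemes appear in~\cite{mt2,rr}. Tuninetti recently proved that offline users strictly increase the load under uncoded placement~\cite{t1}, but that a Reed--Muller coded placement attains every MAN corner point of the $\Ksf'$-user system, for every $\Ksf$~\cite{t2}.

These schemes work over fields that grow with $\Ksf$, so their files grow too. We ask whether this growth comes from the constructions or from the problem.

\paragraph*{Contributions}
We study zero-error schemes that exactly attain a MAN corner point, with $\Ksf'\geq3$ and no restriction on the delivery. The placement is either an arbitrary code applied to each file separately (with at least $\Ksf'$ files), or an arbitrary linear code (with more than $\Ksf'(\Ksf'+1)/2$ files, and $t=1$ or $t\geq\Ksf'/2-1$). For such schemes we prove the following.
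\begin{enumerate}
\item A file takes $a^{\binom{\Ksf'}{t}}$ values for an integer $a\geq2$, although no subfiles are assumed. Every group of active users knows exactly as much about it as under the MAN placement.
\item At most $a-1$ users can be offline. For fixed $\Ksf'$ and $t$, the minimum file size is therefore $\binom{\Ksf'}{t}(\log_2\Ksf+O(1))$ bits.
\item If the placement is linear, then on every active set it is the MAN placement, up to a change of basis in each file.
\end{enumerate}
We do not settle whether the tradeoff depends on $\Ksf$ when the file size is unbounded.

\paragraph*{Paper Outline}
Section~\ref{sec:model} gives the model and the known results. Section~\ref{sec:main} states the main results. Section~\ref{sec:three} treats one corner point with three active users directly. Section~\ref{sec:num} gives numerical values, and Section~\ref{sec:concl} concludes. The general proofs are in the Appendix.

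\section{Problem Formulation and Known Results}
\label{sec:model}

\subsection{Notation Convention}
\begin{itemize}
\item Sets are calligraphic and system parameters are sans-serif. Logarithms are in base two.
\item $[m]:=\{1,\ldots,m\}$ and $(x)^+:=\max\{x,0\}$. We set $\binom{m}{r}=0$ for $r>m$.
\item $Y_\Jc:=(Y_j:j\in\Jc)$. The symbols $Y_{<k}$, $Y_{\geq k}$, and so on are read in the same way.
\item A \emph{cell} of a function is a nonempty preimage of one of its values. Two functions are \emph{equivalent} if they have the same cells.
\end{itemize}

\subsection{Problem Formulation}
We use the $(\Ksf,\Ksf',\Nsf)$ hotplug model of~\cite{mt} with a fixed file size. The files $F_1,\ldots,F_\Nsf$ are independent and uniform on an alphabet of $2^\Bsf\geq2$ elements. We allow non-integer $\Bsf$, so that every finite alphabet is covered.

\paragraph*{Placement Phase}
User $k\in[\Ksf]$ stores a function $Z_k$ of the files that takes at most $2^{\Msf\Bsf}$ values. The placement is \emph{file-wise} if each $Z_k$ is equivalent to a tuple
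\begin{align}
(V_{k,1},\ldots,V_{k,\Nsf}),\qquad V_{k,\ell}\ \text{an arbitrary function of}\ F_\ell .
\end{align}
It is \emph{linear} if the files are vectors over a finite field and each $Z_k$ is a linear function of the whole library.

\paragraph*{Delivery Phase}
For every set $\Ic$ of $\Ksf'$ active users and all demands $(d_k:k\in\Ic)$, the server sends a function $X$ of the files that takes at most $2^{\Rsf\Bsf}$ values and satisfies
\begin{align}
H(F_{d_k}\mid Z_k,X)=0,\qquad k\in\Ic.
\end{align}
The active set and the demands are known to everyone at no cost.

\paragraph*{Performance}
Such a scheme \emph{attains} $(\Msf,\Rsf)$ with file size $\Bsf$.

\subsection{Known Results}
The nontrivial MAN corner points for $\Ksf'$ users are
\begin{align}
(\Msf_t,\Rsf_t)=\left(\frac{\Nsf t}{\Ksf'},\ \frac{\Ksf'-t}{t+1}\right),\qquad t\in[\Ksf'-1].
\end{align}
When $\Ksf=\Ksf'$, they are attained as follows~\cite{man}. File $F_\ell$ has one subfile $F_{\ell,\Tc}$ for each set $\Tc$ of $t$ users, and these users store it. For each set $\Sc$ of $t+1$ users the server sends $\sum_{k\in\Sc}F_{d_k,\Sc\setminus\{k\}}$.

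The same points are attained for every $\Ksf$ if the files are large enough~\cite{t2}. If $\Nsf>\Ksf'(\Ksf'+1)/2$ and either $t=1$ or $t\geq\Ksf'/2-1$, no scheme of any kind has a smaller load at memory $\Msf_t$~\cite[Theorems~2 and~4]{yu2}.

We use two classical facts. There are at most $a-1$ mutually orthogonal Latin squares of order $a\geq2$~\cite[Ch.~22]{vlw}. A linear $[\Ksf,\Ksf']$ maximum distance separable (MDS) code over $\mathbb F_a$ exists if $\Ksf\leq a+1$, or if $\Ksf\leq\Ksf'+1$, or if $\Ksf'=3$, $a$ is even and $\Ksf\le a+2$~\cite[Ch.~11]{ms}.

\section{Main Results}
\label{sec:main}

\subsection{Achievability}
\begin{thm}[Achievability]
\label{thm:ach}
If a linear $[\Ksf,\Ksf']$ MDS code over $\mathbb F_a$ exists, then each $(\Msf_t,\Rsf_t)$ is attained with $\Bsf=\binom{\Ksf'}{t}\log a$ by a placement that is both linear and file-wise.
\end{thm}

That these points are achievable for every $\Ksf$ is the result of~\cite{t2}. Appendix~\ref{app:ach} gives a short construction, only to make the file size explicit. The contribution of this paper is the converse.

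\subsection{Optimality Guarantees}
\begin{thm}[Converse]
\label{thm:conv}
Let $\Ksf\geq\Ksf'\geq3$ and $t\in[\Ksf'-1]$. Consider a scheme, with arbitrary delivery, that attains $(\Msf_t,\Rsf_t)$ with file size $\Bsf$. Assume one of the following:
\begin{itemize}
\item[(A)] the placement is file-wise and $\Nsf\geq\Ksf'$;
\item[(B)] the placement is linear, $\Nsf>\Ksf'(\Ksf'+1)/2$, and $t=1$ or $t\geq\Ksf'/2-1$.
\end{itemize}
Then there is an integer $a\geq2$ with the following properties.
\begin{enumerate}
\item\label{it:size}
$\Bsf=\binom{\Ksf'}{t}\log a$. Moreover, for every set $\Jc$ of at most $\Ksf'$ users and every value of $Z_\Jc$, each file has exactly $a^{\binom{\Ksf'-|\Jc|}{t}}$ values consistent with it.
\item\label{it:latin}
There exist $\Ksf-\Ksf'$ mutually orthogonal Latin squares of order $a$, and hence
\begin{align}
a\geq\Ksf-\Ksf'+1.
\end{align}
If $\Ksf\geq\Ksf'+2$, then also $a\geq t+2$.
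\item\label{it:unique}
If the placement is linear, then for every active set there is a change of basis in each file after which the active caches are equivalent to the MAN caches.
\end{enumerate}
\end{thm}

If $\Bsf$ is an integer, $a$ is a power of two. The two theorems then give the following.

\begin{cor}
\label{cor}
Let $\Ksf\geq\Ksf'\geq3$, and let $\Bsf^\star$ be the least integer file size with which a scheme satisfying (A), or a scheme satisfying (B), attains $(\Msf_t,\Rsf_t)$. Then
\begin{align}
\binom{\Ksf'}{t}\Big\lceil\log\max\{2,\Ksf-\Ksf'+1\}\Big\rceil
\ \leq\ \Bsf^\star\ \leq\
\binom{\Ksf'}{t}\Big\lceil\log(\Ksf-1)\Big\rceil .
\end{align}
The bounds coincide unless a power of two lies in $[\Ksf-\Ksf'+1,\Ksf-2]$.
\end{cor}

\paragraph*{Dependence on $\Ksf$}
Fix $\Bsf=b\binom{\Ksf'}{t}$ for a positive integer $b$. The load $\Rsf_t$ is attained at memory $\Msf_t$ whenever $\Ksf\le2^b+1$. Under (A) or (B), it is out of reach as soon as $2^b$ users are offline. So, within these classes, the optimal load at each such file size depends on the total number of users.

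\paragraph*{The Classical System}
For $\Ksf=\Ksf'$, Theorem~\ref{thm:conv} says that $\binom{\Ksf}{t}$ bits per file are necessary under (A) or (B). Neither nonlinear coding within the files nor any form of delivery saves a single bit.

\paragraph*{Proof Idea}
We start from the sliding-window argument of~\cite[Appendix~B]{yu2}, which is tight at a corner point. The new step is to run it again with arbitrary side information about one file. Subtracting the two runs shows that the active users together hold at most $t$ copies of any information about that file. The delivery meets this bound with equality, which forces each cache to have a unique complement in the file. The complements produce the subfile structure. Comparing them across active sets produces the Latin squares.

\paragraph*{Scope}
The theorem concerns exact attainment, and gives no bound for schemes with a slightly larger load. It does not cover placements that are both nonlinear and coded across files.

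\section{Optimality for $\Ksf\geq\Ksf'=3$ and $t=2$}
\label{sec:three}
Here $(\Msf,\Rsf)=(2\Nsf/3,1/3)$. This case shows the geometry behind Theorem~\ref{thm:conv}. It needs only $\Nsf\geq2$, with no assumption on the placement. Let $a:=2^{\Bsf/3}$.

\paragraph*{Lines}
A signal takes at most $a$ values, so on a cell of $Z_k$ each file takes at most $a$ values. At most $a^{2\Nsf}$ cells cover $a^{3\Nsf}$ libraries. Hence $a$ is an integer and each cell is a product of $\Nsf$ sets of size $a$. On such a cell, the signal and the file requested by user $k$ determine each other.

Fix all files except $F_1$. Then $Z_k$ divides the $a^3$ values of $F_1$ into sets of size $a$, which we call $k$-lines. Let user $k$ request $F_1$ while users $i$ and $j$ request $F_2$. The signal is constant on $i$-lines and on $j$-lines, and takes each of its $a$ values once on every $k$-line. In particular, lines of different users share at most one point.

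\paragraph*{Planes}
The cell of this signal through a point $p$ has $a^2$ points. It is therefore the union of the $j$-lines that meet the $i$-line through $p$. Call it the $(i,j)$-plane through $p$. It does not depend on $k$, so it meets every line of every other user exactly once.

It follows that the $\Ksf-1$ planes of type $(1,j)$ through $p$ intersect pairwise in the $1$-line through $p$. Counting points,
\begin{align}
a+(\Ksf-1)(a^2-a)\leq a^3,\qquad\text{that is,}\qquad a\geq\Ksf-2 .
\end{align}
By Theorem~\ref{thm:ach}, every power of two $a\geq\max\{2,\Ksf-2\}$ is achievable. For $\Ksf\geq4$, the least integer file size over all schemes is thus exactly $3\lceil\log(\Ksf-2)\rceil$.

\begin{rem}
Appendix~B of the arXiv version of~\cite{mt} gives a binary example for this point with $\Ksf=6$ and three subfiles, which would contradict the bound. That example is not decodable: its last three cache matrices have the same row space, so users $4$, $5$ and $6$ cannot be served together. A $[6,3]$ MDS code over $\mathbb F_4$ repairs it.
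\end{rem}

\section{Numerical Evaluations}
\label{sec:num}
Table~\ref{tab} evaluates Theorems~\ref{thm:ach} and~\ref{thm:conv} for $\Ksf'=12$ and $t=6$, that is, $\Msf=\Nsf/2$ and $\Rsf=6/7$. Integrality of $\Msf\Bsf$ and $\Rsf\Bsf$ alone would allow $\Bsf=14$. One offline user costs nothing. A second one at least triples the file size, because of the bound $a\geq t+2$.

\begin{table}[h]
\centering
\caption{Bounds on $\Bsf^\star$ in bits for $(\Ksf',t)=(12,6)$: file-wise placement with $\Nsf\geq12$, or linear placement with $\Nsf\geq79$.}
\label{tab}
\begin{tabular}{|l|ccccccc|}
\hline
$\Ksf$ & $12$ & $13$ & $14$ & $30$ & $100$ & $10^3$ & $10^6$\\
\hline
Lower bound & $924$ & $924$ & $2772$ & $4620$ & $6468$ & $9240$ & $18480$\\
Upper bound & $924$ & $924$ & $3696$ & $4620$ & $6468$ & $9240$ & $18480$\\
\hline
\end{tabular}
\end{table}

\section{Conclusion}
\label{sec:concl}
Under (A) or (B), a hotplug scheme that exactly attains a MAN corner point needs as many subfiles as the MAN scheme, and each subfile must take more values than there are offline users. MDS-based placements essentially meet this requirement. It remains open whether the bound holds for all nonlinear placements that code across files, and whether the optimal tradeoff depends on $\Ksf$ as $\Bsf\to\infty$.

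\appendices

\section{Proof of Theorem~\ref{thm:conv}}
\label{app:conv}

Write $n:=\Ksf'$ and $(\Msf,\Rsf):=(\Msf_t,\Rsf_t)$. Unless stated otherwise, an active set $\Ic$ is fixed and its users are labeled $1,\ldots,n$ in an arbitrary order. The tuple of all files other than $F_\ell$ is $F_{-\ell}$. Every library has positive probability, so a zero conditional entropy among functions of the files means an exact functional dependence. Direct substitution gives
\begin{align}
\binom{c+1}{2}(\Rsf-1)+\binom{n+1}{2}\frac tn=c(n-c),\qquad c\in\{t,t+1\}.
\label{eq:id}
\end{align}

We need two lemmas, valid for every placement. They follow~\cite[Lemma~2 and Appendix~B]{yu2}, except that we keep the slack terms and, in the second, allow side information.

\begin{lem}
\label{lem:acyclic}
Let $X$ be the signal for demands $d_1,\ldots,d_n$, and put $W_k:=F_{d_k}$. Then
\begin{align}
H(X)=\sum_{k=1}^nH(W_k\mid Z_{\leq k},W_{<k})+\sum_{k=1}^nI(X;Z_k\mid Z_{<k},W_{<k})+H(X\mid Z_{\le n},W_{\le n}).
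\label{eq:acyclic}
\end{align}
\end{lem}
\begin{proof}
Since user $k$ decodes $W_k$,
\[
H(X\mid Z_{<k},W_{<k})=I(X;Z_k\mid Z_{<k},W_{<k})+H(W_k\mid Z_{\leq k},W_{<k})+H(X\mid Z_{\leq k},W_{\leq k}).
\]
Sum over $k$.
\end{proof}

For the second lemma, let $c,s\geq1$ with $c+s=n$. Choose a file $\ell_0$ and disjoint lists $\Bc_1,\ldots,\Bc_s$ of $\alpha\geq1$ other files each. For $j\in[c]$ and $r\in[\alpha]$, let $X_{j,r}$ be the signal for the following demand: user $j+i$ requests the $r$-th file of $\Bc_i$, for each $i\in[s]$, and all other users request $\ell_0$. Put $X_j:=(X_{j,r}:r\in[\alpha])$.

Let $A$ be any finite random variable. For $0\le i\le s$, let $G_i$ consist of $A$ and all files outside $\Bc_{i+1}\cup\cdots\cup\Bc_s$. For $0\le i<s$ define
\begin{align}
\Delta_i:=H(Z_{i+1}\mid X_{\geq1},G_i)+\sum_{j=1}^cI(X_j;Z_{j+i+1}\mid X_{>j},G_i)\ \geq0.
\label{eq:Delta}
\end{align}

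\begin{lem}
\label{lem:window}
With this notation,
\begin{align}
c\,H(F_{[\Nsf]}\mid G_0)+\Delta_{s-1}
\leq\alpha\sum_{j=1}^c(c-j+1)\big(\Rsf\Bsf-H(F_{\ell_0}\mid Z_j)\big)+\sum_{k=1}^nH\big(Z_k\mid G_{(k-c-1)^+}\big).
\label{eq:window}
\end{align}
\end{lem}
\begin{proof}
Let $T_i:=\sum_{j=1}^cH(Z_{j+i},X_{\geq j}\mid G_i)$, so that $T_s=0$. For $i<s$,
\begin{align*}
T_i+H(Z_{c+i+1}\mid G_i)
&=H(Z_{i+1},X_{\geq1}\mid G_i)+\sum_{j=1}^cH(Z_{j+i+1},X_{>j}\mid G_i)\\
&=\Delta_i+\sum_{j=1}^cH(Z_{j+i+1},X_{\geq j}\mid G_i)\\
&=\Delta_i+c\,H(F_{\Bc_{i+1}}\mid G_i)+T_{i+1}.
\end{align*}
The second line uses $H(X_{\geq1}\mid G_i)=\sum_jH(X_j\mid X_{>j},G_i)$. The third holds because user $j+i+1$ decodes all of $F_{\Bc_{i+1}}$ from $X_j$. Summing over $i$ gives
\[
c\,H(F_{[\Nsf]}\mid G_0)+\Delta_{s-1}\le T_0+\sum_{i=0}^{s-1}H(Z_{c+i+1}\mid G_i).
\]
For $j'\geq j$, user $j$ decodes $F_{\ell_0}$ from $X_{j',r}$. As $G_0$ contains $F_{\ell_0}$,
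\[
H(X_{j',r}\mid Z_j,G_0)\leq H(X_{j',r}\mid Z_j,F_{\ell_0})\leq\Rsf\Bsf-H(F_{\ell_0}\mid Z_j).
\]
Applying this to the $\alpha(c-j+1)$ signals in the $j$-th term of $T_0$ proves the lemma.
\end{proof}

We first prove the three items under (A), and then reduce (B) to (A).

\subsection{Item~\ref{it:size}: the file size}

\paragraph*{Step 1: no information is cached more than $t$ times}
For a finite random variable $A$, define
\begin{align}
D_\ell(A):=t\,I(A;F_\ell)-\sum_{k\in\Ic}I(A;V_{k,\ell}).
\end{align}
Apply Lemma~\ref{lem:window} with $c=t$, $s=n-t$, $\alpha=1$ and $A$ constant. The left side of~\eqref{eq:window} is $ts\Bsf+\Delta_{s-1}$.

Let $\bar v$ be the average of $H(V_{k,\ell})$ over $k\in\Ic$ and $\ell\in[\Nsf]$. The memory constraint gives $\bar v\le t\Bsf/n$. Averaged over all labelings of the active users and of the files, the right side of~\eqref{eq:window} is
\[
\binom{t+1}2(\Rsf\Bsf-\Bsf+\bar v)+\Big(ts+\binom{s+1}2\Big)\bar v
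=\binom{t+1}2(\Rsf-1)\Bsf+\binom{n+1}2\bar v\ \leq\ ts\Bsf,
\]
by~\eqref{eq:id}. Hence $\bar v=t\Bsf/n$, and the right side equals $ts\Bsf$ for \emph{every} labeling.

Now take a labeling with $\Bc_s=\{\ell\}$, and an $A$ such that $(A,F_\ell)$ is independent of $F_{-\ell}$. Including $A$ lowers $H(F_{[\Nsf]}\mid G_0)$ by $I(A;F_\ell)$. Since the placement is file-wise, it lowers $H(Z_k\mid G_i)$ by $I(A;V_{k,\ell})$ for every $i\le s-1$. Lemma~\ref{lem:window} therefore gives
\begin{align}
0\leq\Delta_{s-1}\leq D_\ell(A),\qquad\text{where } G_{s-1}=(A,F_{-\ell}).
\label{eq:key}
\end{align}
The quantity $D_\ell(A)$ depends only on the joint law of $(A,F_\ell)$. So $D_\ell(A)\geq0$ for every $A$, which is an entropic inequality of Brascamp--Lieb type~\cite{cce}. Taking $A=F_\ell$ and using $\bar v=t\Bsf/n$, we get
\begin{align}
\sum_{k\in\Ic}H(V_{k,\ell})=t\Bsf\qquad\text{for every }\ell.
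\label{eq:total}
\end{align}

\paragraph*{Step 2: complements exist}
Call a function $L$ of $F_\ell$ a \emph{complement} of user $k$ if
\begin{align}
D_\ell(L)=0,\qquad I(L;V_{k,\ell})=0,\qquad H(F_\ell\mid L,V_{k,\ell})=0.
\end{align}
Let $X$ be the signal for distinct demands $d_1,\ldots,d_n$. Order the files arbitrarily and put $A_\ell:=(X,F_{<\ell})$, so that $\sum_\ell I(A_\ell;F_\ell)=H(X)$. Decoding, the chain rule and the independence of the files give
\[
\Bsf-H(V_{k,d_k})\leq I(X;Z_k,F_{d_k})\leq I(A_{d_k};F_{d_k})+\sum_{\ell\neq d_k}I(A_\ell;V_{k,\ell}).
\]
Sum over $k$. Since the demands are distinct, $\sum_kI(A_{d_k};F_{d_k})\le H(X)$, and so
\begin{align}
\sum_k\big(\Bsf-H(V_{k,d_k})\big)+\sum_\ell D_\ell(A_\ell)+\sum_kI(A_{d_k};V_{k,d_k})\leq(t+1)H(X)\leq(n-t)\Bsf.
\end{align}
The last two sums on the left are nonnegative. The first sum has average $(n-t)\Bsf$ over all distinct demands, so it equals $(n-t)\Bsf$ for each of them. The other two sums therefore vanish, for every distinct demand and every order of the files.

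Given $k$ and $\ell$, choose $d_k=\ell$ and put file $\ell$ last, so that $A_\ell=(X,F_{-\ell})$. Let $L$ be the signal $X$ with $F_{-\ell}$ fixed to some value. The quantities $D_\ell(L)$ and $I(L;V_{k,\ell})$ are nonnegative and average to zero over this value, so both vanish. Decoding gives $H(F_\ell\mid L,V_{k,\ell})=0$. Thus $L$ is a complement.

\paragraph*{Step 3: complements are unique}
Call $X$ a \emph{$(k,\ell)$-window signal} if its demand has the following form. Some $s=n-t$ users request distinct files, one of them being user $k$, who requests $\ell$. The other $t$ users all request one further file.

Such an $X$ is the signal $X_t$ of Step~1, for a labeling in which $k$ is the last user and $\Bc_s=\{\ell\}$. Let $L$ be any complement of $k$, and take $A=L$ in~\eqref{eq:key}. The term $j=t$ of~\eqref{eq:Delta} gives $I(X;Z_k\mid L,F_{-\ell})=0$. As $(Z_k,L,F_{-\ell})$ determines the library, $H(X\mid L,F_{-\ell})=0$. On the other hand,
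\[
H(X\mid F_{-\ell})\geq H(F_\ell\mid V_{k,\ell})=H(L).
\]
So $X$ and $L$ are equivalent for each value of $F_{-\ell}$. In particular, the complement is unique up to equivalence, and we denote it by $L_k$. From now on we drop the file index when one file is considered.

Take $A$ constant in~\eqref{eq:key}, so that $\Delta_{s-1}=0$. In~\eqref{eq:Delta}, each $X_j$ is a $(j+s,\ell)$-window signal, so we may replace it by $L_{j+s}$. Since the labeling is arbitrary,
\begin{align}
I(L_k;V_k\mid L_\Jc)&=0\qquad\text{if }|\Jc|<t,\ k\notin\Jc,\label{eq:indep}\\
H(V_k\mid L_\Tc)&=0\qquad\text{if }|\Tc|=t,\ k\notin\Tc.\label{eq:det}
\end{align}

\paragraph*{Step 4: the entropies are those of the MAN placement}
Let $u_\Jc:=H(F\mid L_\Jc)$, and let $|\Jc|=r<t$. For $k\in\Jc$ we have $H(V_k\mid L_\Jc)=u_\Jc$. For $k\notin\Jc$, \eqref{eq:indep} gives $H(V_k\mid L_\Jc)=H(V_k\mid L_\Jc,L_k)=u_{\Jc\cup\{k\}}$. By~\eqref{eq:total}, the inequality $D(L_\Jc)\geq0$ reads
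\[
\sum_{k\notin\Jc}u_{\Jc\cup\{k\}}\geq(t-r)\,u_\Jc .
\]
With $\sigma_r:=\sum_{|\Jc|=r}u_\Jc$, this gives $(r+1)\sigma_{r+1}\geq(t-r)\sigma_r$. Since $\sigma_0=\Bsf$,
\begin{align}
\sum_{|\Tc|=t}u_\Tc\geq\Bsf.
\label{eq:atoms}
\end{align}

The pair $(V_k,L_k)$ determines $F$. So, for every function $C$ of $F$, submodularity gives
\begin{align}
H(F\mid C)\geq H(F\mid C,V_k)+H(F\mid C,L_k).
\label{eq:split}
\end{align}
Let $\Jc,\Jc'\subseteq\Ic$ be disjoint. Apply~\eqref{eq:split} for each user outside $\Jc\cup\Jc'$ in turn, keep the terms with exactly $t$ complements, and use~\eqref{eq:det}. This gives
\begin{align}
H(F\mid V_\Jc,L_{\Jc'})\geq\sum_{\Jc'\subseteq\Tc\subseteq\Ic\setminus\Jc,\ |\Tc|=t}u_\Tc.
\label{eq:lower}
\end{align}

Restore the file index. By Lemma~\ref{lem:acyclic} and~\eqref{eq:lower}, for every order of the users and all distinct demands,
\begin{align}
\Rsf\Bsf\geq H(X)\geq\sum_{k=1}^nH(F_{d_k}\mid V_{1,d_k},\ldots,V_{k,d_k})\geq\sum_{k=1}^n\ \sum_{\Tc\subseteq\{k+1,\ldots,n\},\,|\Tc|=t}u_{\Tc,d_k}.
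\label{eq:tight}
\end{align}
By~\eqref{eq:atoms}, the average of the right side is at least $\binom n{t+1}\Bsf/\binom nt=\Rsf\Bsf$. Hence~\eqref{eq:atoms} and~\eqref{eq:tight} always hold with equality.

Take an order that ends with two users $j,k$ followed by a set $\Oc$ of $t-1$ users. Swap the positions of $j$ and $k$, keeping every user's demand. Only one term on the right of~\eqref{eq:tight} changes, so
\[
u_{\Oc\cup\{k\},\ell}=u_{\Oc\cup\{j\},\ell'}\qquad\text{for all }\ell\neq\ell'.
\]
Since $\Nsf\geq3$, it follows that $u_{\Tc,\ell}$ does not depend on $\ell$, and then that it does not depend on $\Tc$. Its value is $b:=\Bsf/\binom nt$.

Finally, apply~\eqref{eq:split} to $H(F)=\Bsf$ for each user in $\Jc\cup\Jc'$. The lower bounds~\eqref{eq:lower} on the resulting terms add up to $\Bsf$, so each is tight:
\begin{align}
H(F\mid V_\Jc,L_{\Jc'})=b\cdot\big|\{\Tc:\ \Jc'\subseteq\Tc\subseteq\Ic\setminus\Jc,\ |\Tc|=t\}\big|.
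\label{eq:count}
\end{align}

\paragraph*{Step 5: from entropies to cardinalities}
Equality in~\eqref{eq:tight} shows that $X$ is uniform on $2^{\Rsf\Bsf}$ values. It also shows that the mutual informations and the last term in~\eqref{eq:acyclic} vanish. So, for every realization of the library,
\[
p(x\mid z_{<k},w_{<k})=p(x\mid z_{\le k},w_{<k})=p(w_k\mid z_{\leq k},w_{<k})\,p(x\mid z_{\leq k},w_{\leq k}),
\]
and $p(x\mid z_{\le n},w_{\le n})=1$. Multiplying over $k$ gives
\[
2^{\Rsf\Bsf}=\prod_{k=1}^n\nu_k(w_k),
\]
where $\nu_k(w_k)$ is the size of the cell of $(V_{1,d_k},\ldots,V_{k,d_k})$ that contains $w_k$. The $w_k$ are values of different files and vary freely, so each $\nu_k$ is constant.

Put $a:=2^b$. By~\eqref{eq:count}, every cell of $V_\Jc$ has $a^{\binom{n-|\Jc|}t}$ elements. Taking $|\Jc|=n-t$ shows that $a$ is an integer, and $a\geq2$ because $\Bsf>0$. The active set was arbitrary, so Item~\ref{it:size} follows.

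\subsection{Item~\ref{it:latin}: the number of offline users}
Assume $\Ksf>n$ and fix one file. We now compare different active sets.

Let $\Pc$ be a set of $n-1$ users, let $x,x'\notin\Pc$, and let $L$ be the complement of $x$ in the active set $\Pc\cup\{x\}$. Then $tH(L)=\sum_{k\in\Pc}I(L;V_k)$. In the active set $\Pc\cup\{x'\}$, the inequality $D(L)\geq0$ therefore forces $I(L;V_{x'})=0$ and $D(L)=0$. By~\eqref{eq:count}, $H(V_{x'})=H(V_x)$, so $H(L,V_{x'})=\Bsf$. Thus $L$ is also the complement of $x'$. It depends only on $\Pc$, and we write it as $L^\Pc$.

Fix disjoint sets $\Jc$ and $\Oc$ of $n-t-1$ and $t-1$ users. For each of the remaining $\Ksf-n+2$ users $k$, put
\[
Y_k:=L^{\Jc\cup\Oc\cup\{k\}}.
\]
For $j\notin\Jc$, call a cell of $(V_\Jc,V_j)$ a \emph{$j$-line}. It has $a$ points.

Let $k\neq k'$ be two of the remaining users. In the active set $\Ic=\Jc\cup\Oc\cup\{k,k'\}$ we have $Y_k=L_{k'}$ and $Y_{k'}=L_k$. So~\eqref{eq:count} gives
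\begin{align*}
H(F\mid V_\Jc)&=(t+1)b, & H(F\mid V_\Jc,Y_k)&=tb, & H(F\mid V_\Jc,Y_k,Y_{k'})&=(t-1)b,
\end{align*}
and $H(F\mid V_\Jc,V_j,Y_k)=H(F\mid V_\Jc,V_j)=b$ for $j\in\Oc\cup\{k\}$. We draw three conclusions, each valid inside any fixed cell of $V_\Jc$.

\begin{itemize}
\item[(i)] \emph{$Y_k$ is constant on $j$-lines for $j\in\Oc\cup\{k\}$.} This is the last equality above.

\item[(ii)] \emph{$Y_k$ takes exactly $a$ values, each of them once on every $k'$-line.} It is injective on $k'$-lines because it is a complement of $k'$. Hence $H(Y_k\mid V_\Jc,V_{k'})=b=H(Y_k\mid V_\Jc)$, so its law is the same on all $k'$-lines of the cell.

\item[(iii)] \emph{The pair $(Y_k,Y_{k'})$ takes all $a^2$ values and determines every $Y_x$.} The first claim follows from (ii) and $H(Y_k,Y_{k'}\mid V_\Jc)=2b$. For the second, let $C$ consist of $V_\Jc$ and all the $Y_x$. Apply~\eqref{eq:split} in $\Ic$ for each $j\in\Oc$, and use (i) and~\eqref{eq:count}:
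\[
H(F\mid C)\geq\sum_{j\in\Oc}H(F\mid C,V_j,L_{\Oc\setminus\{j\}})=\sum_{j\in\Oc}H(F\mid V_\Jc,V_j,L_{\Oc\setminus\{j\}})=(t-1)b.
\]
The right side equals $H(F\mid V_\Jc,Y_k,Y_{k'})$, so $C$ is a function of $(V_\Jc,Y_k,Y_{k'})$.
\end{itemize}

Use two of the $Y_k$ as row and column indices. By (iii), the other $\Ksf-n$ are mutually orthogonal Latin squares of order $a$. Hence $a\geq\Ksf-n+1$.

Now let $\Ksf\geq n+2$. Choose a set $\Sc$ of $t+1$ users outside $\Jc$, and two further users $x,x'$. Put $y_i:=L^{\Jc\cup\Sc\setminus\{i\}}$ for $i\in\Sc$. Take two distinct points $p,p'$ on one $x'$-line. By (ii), for each $i\in\Sc$ the $x$-line through $p$ contains a point $p_i\neq p$ with $y_i(p_i)=y_i(p')$.

Suppose $p_i=p_j$ with $i\neq j$. Take $\Oc=\Sc\setminus\{i,j\}$, so that $y_i=Y_j$ and $y_j=Y_i$. By (iii) and (i), $Y_x(p')=Y_x(p_i)=Y_x(p)$. This contradicts (ii). So the $x$-line through $p$ has at least $t+2$ points, and $a\geq t+2$.

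\subsection{Item~\ref{it:unique}: linear placements}
If the placement is linear and file-wise, we may take $V_{k,\ell}$ to be $Z_k$ with the other files set to zero, which is linear. Fix a file and an active set $\Ic$. For $|\Tc|=t$ let
\[
E_\Tc:=\bigcap_{k\in\Ic\setminus\Tc}\ker V_k .
\]
This subspace has $a$ elements. For $k\in\Tc$, \eqref{eq:count} shows that $L_k$ is a function of $V_{\Ic\setminus\Tc}$, so $L_k$ is invariant under translation by $E_\Tc$.

Suppose $\sum_\Tc x_\Tc=0$ with $x_\Tc\in E_\Tc$. The vector
\[
y:=\sum_{\Tc\ni k}x_\Tc=-\sum_{\Tc\not\ni k}x_\Tc
\]
leaves both $L_k$ and $V_k$ invariant, so $y=0$. Splitting the relation in this way for each $k$ in turn shows that every $x_\Tc$ is zero.

The sum of the $E_\Tc$ is therefore direct. By Item~\ref{it:size}, it is the whole file space and $\ker V_k=\bigoplus_{\Tc\not\ni k}E_\Tc$. In a basis adapted to this sum, user $k$ stores exactly the components with $\Tc\ni k$.

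\subsection{Reduction of (B) to (A)}
Fix an active set. Let $m_i$ be the average of $I(F_i;Z_1\mid F_{<i})$ over all labelings of the active users and of the files. The files are independent, so $m_1\leq\cdots\leq m_\Nsf$. Put $e:=\sum_i(m_i-m_1)\geq0$. The memory constraint gives
\begin{align}
m_1\leq t\Bsf/n-e/\Nsf.
\label{eq:m1}
\end{align}

It suffices to show that $e=0$. Indeed, $e$ is the average over active $k$ of $H(Z_k)-\sum_\ell I(F_\ell;Z_k)\geq0$, so each of these differences is then zero. For a linear cache, $I(F_\ell;Z_k)$ is the entropy of the subspace of cached linear forms that involve only $F_\ell$. The cache is then the direct sum of these subspaces, hence file-wise. Every user lies in some active set, so (A) holds.

\paragraph*{Case $t=n-1$}
Decoding gives $I(F_\ell;Z_k)\geq\Bsf-\Rsf\Bsf=t\Bsf/n$. So $e=0$ by~\eqref{eq:m1}.

\paragraph*{Case $n/2-1\leq t\leq n-2$}
Use Lemma~\ref{lem:window} with $c=t+1$, $s=n-c\leq n/2$, $\alpha=\lfloor(\Nsf-1)/s\rfloor$ and $A$ constant. Place $\ell_0$ first and the lists $\Bc_1,\ldots,\Bc_s$ last in the order of the files. Averaging over all labelings,
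\begin{align*}
cs\alpha\Bsf&\leq\alpha\binom{c+1}2(\Rsf\Bsf-\Bsf+m_1)+\sum_{i=1}^s(c+i)\sum_{\ell\in\Bc_i}m_\ell\\
&\leq\alpha\binom{c+1}2(\Rsf-1)\Bsf+\alpha\binom{n+1}2m_1+ne\\
&\leq cs\alpha\Bsf-ne\left(\frac{\alpha(n+1)}{2\Nsf}-1\right).
\end{align*}
The last line uses~\eqref{eq:m1} and~\eqref{eq:id}. Now $\alpha\geq\Nsf/s-1\geq2\Nsf/n-1$. As $\Nsf>n(n+1)/2$, this gives $\alpha(n+1)>2\Nsf$. Hence $e=0$.

\paragraph*{Case $t=1$}
We examine equality in the bound of~\cite[Theorem~2]{yu2}. Let $h_{k,i}$ be the average of $H(Z_{\leq k}\mid F_{\leq i})/k$ over all labelings. Submodularity gives $h_{k+1,i}\leq h_{k,i}$. The differences $h_{k,i-1}-h_{k,i}$ are nondecreasing in $i$, and $h_{k,\Nsf}=0$, so
\begin{align}
h_{k,k}\geq\frac{\Nsf-k}{\Nsf-k+1}\,h_{k,k-1}.
\label{eq:concave}
\end{align}
Put $g_k:=k(h_{k,k-1}-h_{k,k})$. Lemma~\ref{lem:acyclic} gives $\sum_kg_k\geq(n-\Rsf)\Bsf=(n+1)\Bsf/2$.

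Let $\gamma_k:=k+\cdots+n$, with $\gamma_{n+1}=0$. The assumption on $\Nsf$ gives $\gamma_{k+1}<\Nsf-k$. Downward induction on $k$ then yields
\[
\sum_{j\geq k}g_j\leq k\,h_{k,k-1}-\Big(k-\frac{\gamma_{k+1}}{\Nsf-k}\Big)h_{k,k}\leq\frac{\gamma_k}{\Nsf-k+1}\,h_{k,k-1},
\]
where the second step uses~\eqref{eq:concave} with a strictly positive coefficient. At $k=1$, the right side is at most $(n+1)\Bsf/2$. So~\eqref{eq:concave} is tight for $k=1$, which says that $m_1=h_{1,0}/\Nsf$. Hence $e=0$. This completes the proof of Theorem~\ref{thm:conv}.

\section{Proof of Theorem~\ref{thm:ach}}
\label{app:ach}
Let $\gv_1,\ldots,\gv_\Ksf\in\mathbb F_a^{\Ksf'}$ be the columns of a generator matrix of the MDS code, so that any $\Ksf'$ of them form a basis. The use of alternating forms below resembles the determinant codes of~\cite{em}.

\paragraph*{Placement Phase}
Regard each file $F_\ell$ as an alternating $t$-linear form on $\mathbb F_a^{\Ksf'}$, which consists of $\binom{\Ksf'}t$ symbols. User $k$ stores $F_\ell(\gv_k,\cdot,\ldots,\cdot)$ for every $\ell$. This is an alternating $(t-1)$-linear form on $\mathbb F_a^{\Ksf'}/\langle\gv_k\rangle$, so it consists of $\binom{\Ksf'-1}{t-1}$ symbols. The memory size is $\Msf_t$.

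\paragraph*{Delivery Phase}
For $\Tc=\{k_1<\cdots<k_t\}\subseteq\Ic$, define $F_{\ell,\Tc}:=F_\ell(\gv_{k_1},\ldots,\gv_{k_t})$. The server sends the MAN signals for these subfiles, with load $\Rsf_t$.

\paragraph*{Correctness}
Each user in $\Tc$ can compute $F_{\ell,\Tc}$ from its cache. So every active user obtains all subfiles of its requested file, as in the MAN scheme. These subfiles determine the file, because $(\gv_k:k\in\Ic)$ is a basis.

\end{document}
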